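# Removing Rare Queries Before Limiting User Activity: What Pure Differential Privacy Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Safelog framework anonymizes a query log by deleting queries that occur fewer than $\tau$ times, keeping each user's first $q_f$ remaining queries, and thresholding noisy counts over a query pool. This order prevents rare queries from using up a user's allowance, but it also invalidates the privacy proof. We determine how much of the intended utility pure differential privacy allows when histories have unbounded length.

We ask that, whatever is decided about the other queries, a rare query be released with odds at most $\lambda$, and a query with $T$ retained occurrences with odds at least $\rho$. For $\tau\ge3$ and sufficiently large domains, no algorithm that decides queries independently can do this, for any fixed $\epsilon$ and $T$. A correlated $\epsilon$-differentially private algorithm, for which we have no efficient implementation, achieves
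$$T=2(\tau-1)+\lceil (q_f/\epsilon)\ln(\rho/\lambda)\rceil .$$
On sufficiently large finite domains, this threshold is exactly optimal among $\epsilon$-range-bounded algorithms, a class that contains ours. For general $\epsilon$-differential privacy, the same lower bound holds with $2\epsilon$ in place of $\epsilon$.

## Introduction

Query logs are valuable for search research, and differential privacy offers a principled way to share them. The usual first step limits every user to $q_f$ queries. Search histories, however, are full of typos and one-off requests. If every user begins with $q_f$ of these, the limit discards everything worth publishing.

Safelog (Zhang et al. 2016) takes the natural precaution of removing rare queries *before* applying the limit. It then adds an external query pool, perturbs each count with Laplace noise of scale $b$, and releases the queries above a threshold $K\ge0$. Its authors claim pure differential privacy.

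For $\tau\ge2$ this claim fails on the raw log. Let each of $n\ge\tau$ users issue $q_f$ queries of their own, followed by a common query $q$. Let $\tau-2$ further users each issue all $nq_f$ personal queries. These queries are removed as rare, so $q$ retains count $n$. One more user of the second kind makes them all frequent, and the retained count of $q$ falls to zero. The probability of withholding $q$ is at least $1/2$ on the second log and tends to zero with $n$ on the first. No finite $\epsilon$ covers this, even with a complete pool.

The goal behind this design remains attractive. In this paper we ask whether *any* purely private algorithm can release the queries that Safelog would release, and at what threshold.

Our contributions are the following. (1) We give an $\epsilon$-differentially private selection algorithm that recovers Safelog's intended utility up to an additive shift in the threshold. It needs no assumption on the log, but it is not known to be efficient. (2) We prove that its threshold is exactly optimal among range-bounded algorithms with the same conditional guarantee on large finite domains. The term $2(\tau-1)$ is necessary for that guarantee under ordinary pure privacy as well. (3) For $\tau\ge3$ and large domains, we prove that no deterministic preprocessing followed by independent noise can repair Safelog, however much the threshold is raised. Safelog uses $\tau=5$.

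## Related Work

Korolova et al. (2009) introduced thresholded noisy counts for search logs under $(\epsilon,\delta)$-privacy. Götz et al. (2012) showed that pure privacy forces many false releases on very large domains. Our two main lower bounds have a different cause. They hold even when the algorithm may release a constant fraction of all absent queries.

Work on private set union seeks better uses of each user's allowance (Gopi et al. 2020). Chen et al. (2025) use a first private round to discard unpromising items. Amin et al. (2022) limit contributions a second time, after selection. The privacy cost of data-dependent preprocessing is studied by Debenedetti et al. (2023) and by Hu, Sanyal, and Schölkopf (2024). The example above is an instance of that phenomenon.

The closest positive results concern shifting heavy hitters. Kaplan, Mansour, and Stemmer (2021) charge users only for reported items. Ghazi et al. (2024) obtain pure privacy with error $O(k\log(N/\beta)/\epsilon)$ for $N$ candidates and failure probability $\beta$. Their algorithms are efficient and online, but their accuracy theorems assume that *every* user contributes to at most $k$ heavy hitters. We drop this promise and respect each user's own order of queries. In exchange, our algorithm is offline and has no efficiency guarantee.

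Our construction uses the exponential mechanism (McSherry and Talwar 2007). Obtaining a stable score by maximizing over feasible substructures is an idea from node privacy (Kasiviswanathan et al. 2013). Raskhodnikova and Smith (2015) showed that extending a vector-valued statistic can force its sensitivity to increase. For our task, we show that no bounded $\ell_1$ sensitivity is possible.

## Background & Preliminaries

A query log $Q$ is a finite multiset of users, each a finite list of queries from a domain $\mathcal X$. An entry of a list is a *record*. Two logs are neighbors if one is obtained from the other by adding a user.

Fix integers $\tau,q_f\ge1$ and write $h=\tau-1$. Let $c(q,Q)$ be the number of records of $q$. The query is *rare* if $c(q,Q)\le h$, which includes absent queries, and *frequent* otherwise. A record is *retained* if it is among its user's first $q_f$ records of frequent queries. Let $M(q,Q)$ be the number of retained records of $q$. This is the count that Safelog perturbs.

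A selection algorithm outputs a finite set $Y\subseteq\mathcal X$ with probability $P_Q(Y)$.

**Definition.** The algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if $P_Q(Y)\le e^\epsilon P_{Q'}(Y)$ for all neighbors $Q,Q'$ and all $Y$. It is *$\epsilon$-range-bounded* (Durfee and Rogers 2019) if, for all neighbors and all $Y,Y'$,
$$P_Q(Y)\,P_{Q'}(Y')\le e^\epsilon\,P_{Q'}(Y)\,P_Q(Y'). \tag{1}$$

Summing (1) over $Y'$ shows that an $\epsilon$-range-bounded algorithm is $\epsilon$-DP. Conversely, an $\epsilon$-DP algorithm is $2\epsilon$-range-bounded.

**Definition.** Let $0<\lambda<\rho$ and let $T\ge1$ be an integer. The algorithm is *$(\lambda,\rho,T)$-accurate* if, for all $Q$, $Y$ and $q\notin Y$,
$$\begin{aligned}P_Q(Y\cup\{q\})&\le\lambda\,P_Q(Y)&&\text{when $q$ is rare},\\ P_Q(Y\cup\{q\})&\ge\rho\,P_Q(Y)&&\text{when } M(q,Q)\ge T.\end{aligned}\tag{2}$$
We write $\sigma=\ln(\rho/\lambda)$.

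Condition (2) bounds the odds of releasing $q$ given all other decisions. Call an algorithm *independent* if, on each log, its decisions about different queries are independent. For such an algorithm, (2) simply bounds each query's release probability. Safelog with a complete pool on a finite domain is independent and satisfies (2). We consider a weaker, unconditional requirement near the end of the paper.

On a finite domain, an accurate DP algorithm has $P_Q(Y)>0$ for all $Q$ and $Y$. Indeed, privacy makes the support independent of $Q$. Every query is rare in some log and has $M\ge T$ in another, so (2) makes the support closed under removing and adding queries.

## The Query Selection Algorithm

Cleaning can be viewed as letting users skip records, with each query skipped at most $h$ times. Algorithm 1 considers every way of doing this, without testing which queries are rare.

Let $V$ be a set of records. A record is *skipped* if it is not in $V$ but precedes a record of $V$ in the same list. We call $V$ *admissible* if it contains at most $q_f$ records of each user and skips at most $h$ records of each query. Let $V(q)$ count the records of $q$ in $V$, and write $x_+=\max(x,0)$. The score of a candidate output is
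$$s(Y,Q)=\max_{V\text{ admissible}}\ \sum_{q\in Y}\bigl(V(q)-h\bigr)_+ .$$

> **Algorithm 1** Correlated Query Selection
>
> **Input.** A log $Q$; parameters $\tau,q_f,\epsilon$; public pool weights $\lambda_q>0$ with $\sum_q\lambda_q<\infty$.
>
> **Output.** A finite set $Y$, drawn with probability proportional to
> $$\exp\bigl(\epsilon\,s(Y,Q)/q_f\bigr)\prod_{q\in Y}\lambda_q .$$

The weights play the role of Safelog's query pool. The distribution is well defined on any countable domain, because $s(\cdot,Q)$ is bounded and $\prod_q(1+\lambda_q)<\infty$.

## Proof of Differential Privacy and Utility

**Theorem 1:** Algorithm 1 is $\epsilon$-range-bounded, and hence $\epsilon$-DP. For all $Q$, $Y$ and $q\notin Y$,
$$\lambda_q\,e^{\epsilon(M(q,Q)-2h)_+/q_f}\ \le\ \frac{P_Q(Y\cup\{q\})}{P_Q(Y)}\ \le\ \lambda_q\,e^{\epsilon(c(q,Q)-h)_+/q_f}. \tag{3}$$
In particular, on a finite domain with all $\lambda_q=\lambda$, it is $(\lambda,\rho,T)$-accurate for $T=2h+\lceil q_f\sigma/\epsilon\rceil$.

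The proof rests on an exchange property.

**Lemma 1:** For every admissible $V$ there is an admissible $V^*$ such that every query $x$ satisfies
$$(V^*(x)-h)_+\ge(V(x)-h)_+\qquad\text{and}\qquad V^*(x)\ge M(x,Q)-h .$$

*Proof.* A rare query has at most $h$ records, so its skipping constraint always holds and its score term is always zero. First delete all records of rare queries from $V$. This changes no score term and skips no additional record of a frequent query.

Next, for each user, add every retained record that follows the user's last selected record. If none is selected, add all of the user's retained records. Call the result $V^*$.

Suppose a record is added for some user. That user's previously selected records belong to frequent queries and precede a retained record, so they are themselves retained. The user therefore still has at most $q_f$ selected records. Every record of a frequent query in the newly covered part of the list is retained and has been added, so none is newly skipped. Thus $V^*$ is admissible, and no score term has decreased.

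Every retained record is now either selected or skipped. At most $h$ records of $x$ are skipped, so $V^*(x)\ge M(x,Q)-h$. ∎

### Proof of Theorem 1

Let $Q'$ be $Q$ with one more user. An admissible set for $Q$ is admissible for $Q'$, since the new user selects and skips nothing. An admissible set for $Q'$ restricts to one for $Q$, losing at most $q_f$ records. Hence
$$0\le s(Y,Q')-s(Y,Q)\le q_f$$
for every $Y$. The normalizing constants and pool weights cancel in (1), so (1) follows.

Apply Lemma 1 to a set $V$ that attains $s(Y,Q)$. Using $V^*$ for $Y\cup\{q\}$ gives
$$s(Y\cup\{q\},Q)\ge s(Y,Q)+(M(q,Q)-2h)_+ .$$
Since $V(q)\le c(q,Q)$ for every $V$, the increase is at most $(c(q,Q)-h)_+$. Together these give (3). ∎

## Optimality of the Threshold

Algorithm 1 loses $h$ twice, once to skipping and once in the score. The first loss might look like an artifact of the construction. We show that both are necessary.

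**Theorem 2:** Fix $\tau,q_f,\epsilon$ and $\lambda<\rho$. On every sufficiently large finite domain, an $\epsilon$-range-bounded, $(\lambda,\rho,T)$-accurate algorithm has
$$T\ge 2h+q_f\sigma/\epsilon .$$
Consequently, an $\epsilon$-DP, $(\lambda,\rho,T)$-accurate algorithm on a sufficiently large finite domain has $T\ge2h+q_f\sigma/(2\epsilon)$.

The proof repeatedly doubles a log. Each doubling forces an extra $q_f\sigma$ of privacy loss, while adding only $(T-2h)_+$ users who can account for it.

### Proof of Theorem 2

Suppose $T<2h+q_f\sigma/\epsilon$, and put $d=(T-2h)_+$. Then $\epsilon d<q_f\sigma$, so we can choose an integer $n$ with
$$n\,q_f\sigma>\epsilon(h+nd). \tag{4}$$
Note that $2h+d\ge\max(T,\tau)$. There are finitely many such $T$, and the argument uses finitely many logs for each. We take a domain large enough to hold them all.

**1) Symmetrization.** A *marked log* is a pair $(Q,Y)$, where the queries in $Y$ are marked. Deleting users leaves the marks unchanged. Define
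$$\ell(Q,Y)=\mathbb E_\pi\ln P_{\pi Q}(\pi Y),$$
where $\pi$ is a uniform permutation of the domain. Then $\ell$ is invariant under renaming queries. We write $\cong$ for equality up to renaming, and $\sqcup$ for the union of marked logs on disjoint names.

By (2), marking a rare query adds at most $\ln\lambda$ to $\ell$, and marking a query with $M\ge T$ adds at least $\ln\rho$. Applying (1) once per user gives, for every set $S$ of users,
$$\ell(Q,Y)-\ell(Q,Y')\le\ell(Q-S,Y)-\ell(Q-S,Y')+\epsilon|S|. \tag{5}$$

**2) Construction.** We build marked logs $G_0,\dots,G_n$ with the following structure.

- There are disjoint user sets $L_k,R_k,C_k$ of sizes $h+kd$, $h+kd$ and $d$.
- There are two *blocks* $B_k\subseteq L_k$ and $B'_k\subseteq R_k$. Each consists of $h$ users with identical lists.
- There is a *root* $r_k$, a sequence of $q_f$ distinct unmarked queries. These occur once in each list of $B_k\cup B'_k\cup C_k$ and nowhere else. Each user in $C_k$ has list $r_k$.
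- The list of each block begins with $(n-k)q_f$ unmarked *fillers*, followed by $r_k$. A filler occurs once in each list of its block and nowhere else.
- There is an automorphism $\theta_k$ of the underlying log, permuting users and renaming queries. It exchanges $L_k$ with $R_k$, exchanges $B_k$ with $B'_k$, and preserves $C_k$. It need not preserve marks.

The log $G_0$ has no marks and consists of $L_0=B_0$, $R_0=B'_0$ and $C_0$, with every list ending at the root.

Let a star denote marking the root. To form $G_{k+1}$, start from $G_k^*\sqcup G_k$. Take $L_{k+1}=L_k\cup C_k$ and $B_{k+1}=B_k$ from the first copy. Take $R_{k+1}=R_k\cup C_k$ and $B'_{k+1}=B'_k$ from the second. In these two blocks, replace the last $q_f$ fillers by one fresh root $r_{k+1}$. Finally, add $d$ users $C_{k+1}$ with list $r_{k+1}$.

The map $\theta_{k+1}$ applies $\theta_k$ and swaps the copies, fixing the new root and the new users. All the listed properties are preserved.

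Define
$$G_k^L=G_k-R_k-C_k,\qquad G_k^R=G_k-L_k-C_k .$$
In each of $G_{k+1}^L$ and $G_{k+1}^R$, only one block holds the new root. There it is just the replaced fillers under new names. Therefore
$$G_{k+1}^L\cong G_k^*\sqcup G_k^L,\qquad G_{k+1}^R\cong G_k\sqcup(G_k^R)^*. \tag{6}$$

**3) Accumulated loss.** We claim that, for every marked log $Z$ for which the unions fit in the domain,
$$\ell(G_k^L\sqcup Z)-\ell(G_k^R\sqcup Z)\ge k\,q_f\sigma. \tag{7}$$
For $k=0$ the two marked logs are isomorphic.

In $G_k$ the fillers are rare, so each root query has $M=2h+d\ge T$. In $G_k^R$ each root query has $h$ records and is rare. We use these two facts, and the induction hypothesis with $G_k\sqcup Z$ in place of $Z$:
$$\begin{aligned}\ell(G_k^*\sqcup G_k^L\sqcup Z)&\ge q_f\ln\rho+\ell(G_k\sqcup G_k^L\sqcup Z)\\&\ge q_f\ln\rho+kq_f\sigma+\ell(G_k\sqcup G_k^R\sqcup Z)\\&\ge(k+1)q_f\sigma+\ell\bigl(G_k\sqcup(G_k^R)^*\sqcup Z\bigr).\end{aligned}$$
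By (6), this is (7) for $k+1$.

**4) Contradiction.** Write $G_n^L=(Q,Y)$ and $Y'=\theta_nY$. Since $\theta_n$ exchanges $L_n$ and $R_n$ and preserves $C_n$, we have $G_n^R\cong(Q,Y')$. It also preserves the log $Q-L_n$, so $\ell(Q-L_n,Y)=\ell(Q-L_n,Y')$. Now (7) with $Z$ empty and (5) with $S=L_n$ give
$$n\,q_f\sigma\le\ell(Q,Y)-\ell(Q,Y')\le\epsilon(h+nd),$$
contradicting (4). The statement for $\epsilon$-DP follows by replacing $\epsilon$ with $2\epsilon$. ∎

## Impossibility of Independent Noise

One might hope to keep Safelog's architecture and replace its cleaning step with a more stable one. The next theorem rules this out.

**Theorem 3:** Fix $\tau\ge3$ and any $q_f,\epsilon,T$ and $\lambda<\rho$. On every sufficiently large finite domain, no independent algorithm is both $\epsilon$-DP and $(\lambda,\rho,T)$-accurate.

Raising $T$ weakens accuracy, so we assume $T\ge\tau$. A *$\kappa$-weighting* assigns to each log a vector $g(Q)\in[0,1]^{\mathcal X}$ such that

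- $g_q(Q)=0$ when $q$ is rare, and $g_q(Q)=1$ when $M(q,Q)\ge T$;
- $\|g(Q)-g(Q')\|_1\le\kappa$ for all neighbors $Q,Q'$.

We will show that, for every fixed $\kappa$, no $\kappa$-weighting exists on large domains. The first step converts arbitrary weightings into a well-behaved limit.

A *pattern* $H$ has finitely many users and finitely many edges. Each edge has a set of users, possibly empty, and a positive integer *rank*. Parallel edges are allowed. The pattern $H\setminus v$ is obtained by removing $v$ from every edge, while keeping all users and edges.

**Lemma 2:** Let $T\ge\tau\ge3$, and suppose $\kappa$-weightings exist on arbitrarily large finite domains. Then there is an isomorphism-invariant map $f$, giving each edge of each pattern a value in $[0,1]$, such that:

(a) $f(H\sqcup H')=(f(H),f(H'))$.

(b) An added edge with exactly two users has value $0$ and changes no other value.

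(c) $\|f(H)-f(H\setminus v)\|_1\le2\kappa$.

(d) An edge with at least $T$ users, whose rank exceeds all other ranks, has value $1$.

*Proof.* Call a pattern *$m$-small* if it has at most $m$ users, at most $m$ edges, and ranks at most $m$. Let $E_m$ be the disjoint union of $m$ copies of each isomorphism type of $m$-small pattern. For an $m$-small $H$, build a random log as follows.

1. Pad $H$ to $m$ users with isolated users, and take its disjoint union with $E_m$.
2. For every pair of users and every rank at most $m$, add *background* edges of that rank on that pair. Their numbers are independent and uniform in $\{1,\dots,m\}$.
3. Name all edges by a uniform random injection into a sufficiently large domain that has a $\kappa$-weighting $g$. The domain and $g$ depend only on $m$.
4. Let each user list the names of their edges by decreasing rank, breaking ties by a fixed order on names.

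Let $f_m(H)_e$ be the expected weight of the name of edge $e$. This is isomorphism-invariant. There are countably many isomorphism types, so a diagonal argument gives a subsequence along which $f_m$ converges pointwise. Call the limit $f$.

For (d), only background edges can precede the given edge in any list. They have two records each and are rare, because $\tau\ge3$. The given edge thus has $M\ge T$.

For (c), use the same background and names for both patterns. The two logs differ by replacing one list.

For (b), the added edge is rare, so its value is $0$. Regard it as a background edge. One of the random multiplicities is then uniform in $\{2,\dots,m+1\}$, a change of $1/m$ in total variation. Every other value changes by at most $1/m$.

For (a), take $m$ so large that $H\sqcup H'$ is $m$-small. Identify the users of $H'$ with padding users in the experiment for $H$, and share the background and the names of common edges. If $H'$ has $u$ users, the two logs differ in at most $u$ lists, so their weights differ by at most $2\kappa u$ in $\ell_1$. In both experiments, $H$ is interchangeable with its $m$ copies in $E_m$. An edge $e$ of $H$ and its $m$ copies therefore have the same expected change, and
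$$|f_m(H\sqcup H')_e-f_m(H)_e|\le\frac{2\kappa u}{m+1}.$$
The same argument applies to the edges of $H'$. Passing to the limit proves the lemma. ∎

### Proof of Theorem 3

**1) Reduction to weightings.** Suppose such algorithms exist on arbitrarily large domains. Let $w_q(Q)$ be the log-odds of releasing $q$. Given neighbors $Q,Q'$, let $Y=\{q:w_q(Q)>w_q(Q')\}$ and let $Y'$ be its complement. By independence, (1) with parameter $2\epsilon$ reads
$$\sum_q|w_q(Q)-w_q(Q')|\le2\epsilon .$$
Clipping $(w_q-\ln\lambda)/\sigma$ to $[0,1]$ gives a $\kappa$-weighting with $\kappa=2\epsilon/\sigma$. Let $f$ be the map from Lemma 2.

**2) A most influential user.** Let
$$a=\sup_{H,v}\|f(H)-f(H\setminus v)\|_1,$$
which is finite by (c). Fix $0<\eta<3^{-T}$. Choose $H$ and $v$ such that $x=f(H)-f(H\setminus v)$ has $\|x\|_1\ge a-\eta$.

For $j\ge2$, form $J_j$ from $j$ disjoint copies of $H$ by adding one edge on the copies $v_1,\dots,v_j$ of $v$. Give this edge a fixed rank above all ranks in $H$. Its total effect is
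$$z_j=f(J_j)-(f(H),\dots,f(H),0),\qquad t_j=\|z_j\|_1 .$$
Properties (a) and (b) give $t_2=0$, and (d) gives $t_T\ge1$.

**3) The new edge has almost no effect.** Let $j\ge3$. Choose a copy $i$ on which $z_j$ has norm at most $t_j/j$. Since $J_j\setminus v_i\cong J_{j-1}\sqcup(H\setminus v)$, property (a) gives
$$f(J_j)-f(J_j\setminus v_i)=x^{(i)}+z_j-\tilde z_{j-1}.$$
Here $x^{(i)}$ is $x$ placed on copy $i$, and $\tilde z_{j-1}$ is $z_{j-1}$ placed on the remaining coordinates.

Only the part of $z_j$ on copy $i$ can cancel $x^{(i)}$. Taking norms,
$$a\ \ge\ (a-\eta)+\Bigl(1-\frac2j\Bigr)t_j-t_{j-1}.$$
Thus $t_j\le3(\eta+t_{j-1})$. Starting from $t_2=0$, we get $t_T\le3^T\eta<1$, a contradiction. ∎

## Privacy-Utility Trade-off

**Comparison with Safelog.** Take a finite domain and a complete pool. Safelog claims a privacy parameter of at least $q_f/b$ for its selection step. Run Algorithm 1 with $\epsilon=q_f/b$ and $\lambda/(1+\lambda)=\frac12e^{-K/b}$. Rare queries then have the same release probability under both algorithms.

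At retained count $M$, Safelog's release odds are at most $2e^{(M-K)/b}$. By (3), ours are at least $\frac12e^{(M-2h-K)/b}$. A shift of $2h+b\ln4$ in the count therefore suffices to match Safelog. For its reported setting $\tau=5$, $b=10$, $K=500$, the shift is less than 22 occurrences.

**Infinite domains.** Let $|q|$ be the length of $q$ in a public prefix-free binary code, and set $\lambda_q=\beta2^{-|q|}$. By (3) and Kraft's inequality, the probability of releasing any rare query is at most $\beta$. A query is released with odds at least $\rho$ once
$$M(q,Q)\ge2h+\frac{q_f}{\epsilon}\Bigl(|q|\ln2+\ln\frac\rho\beta\Bigr).$$

**Unconditional accuracy.** Theorem 2 uses the conditional form of (2). If only release probabilities are constrained, a standard information argument, in the spirit of packing bounds (Hardt and Talwar 2010), still limits the improvement. Below, $\mathrm{kl}$ is binary relative entropy.

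**Proposition 1:** Let $m=\lfloor|\mathcal X|/q_f\rfloor\ge1$. Suppose an $\epsilon$-DP algorithm releases each rare query with probability at most $p_0$, and each query with $M\ge T$ with probability at least $p_1>p_0+1/m$. Then
$$\max(T-h,1)\ge\frac{q_f}{\epsilon}\,\mathrm{kl}\bigl(p_1\,\|\,p_0+1/m\bigr).$$

*Proof.* Let $Q_0$ contain, for each query, $h$ users who issue only that query. Draw $X_1,\dots,X_{q_f}$ independently and uniformly from disjoint groups of $m$ queries. Add $d=\max(T-h,1)$ users with list $X=(X_1,\dots,X_{q_f})$, and let $Y$ be the output.

Group privacy relative to $Q_0$ gives $I(X;Y)\le\epsilon d$. Independence gives $I(X;Y)\ge\sum_iI(X_i;Y)$. Each $X_i$ has $M\ge T$, and all other queries are rare. The event $X_i\in Y$ therefore has probability at least $p_1$ under the joint law, and at most $p_0+1/m$ under the product of the marginals. Data processing gives $I(X_i;Y)\ge\mathrm{kl}(p_1\|p_0+1/m)$. ∎

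For example, fix $\tau,q_f,\epsilon$, and let $\lambda\to0$ with $\rho=\ln(1/\lambda)$ and $|\mathcal X|\ge q_f/\lambda$. Take $p_0=\lambda/(1+\lambda)$ and $p_1=\rho/(1+\rho)$. Theorem 1 and Proposition 1 both give $(1+o(1))(q_f/\epsilon)\ln(1/\lambda)$. In this regime, Algorithm 1 has the best leading constant among all $\epsilon$-DP algorithms.

## Conclusions

Removing rare queries before limiting user activity is compatible with pure differential privacy. For $\tau\ge3$ and large domains, it requires correlated release decisions. Under conditional accuracy and range-bounded privacy, the best threshold on large finite domains is exactly $2(\tau-1)+\lceil(q_f/\epsilon)\ln(\rho/\lambda)\rceil$. Setting $\tau=1$ shows that the price of cleaning is exactly $2(\tau-1)$ occurrences.

The lower bounds are worst-case statements and use very large logs. We leave open whether the optimal threshold can be reached in polynomial time, whether independent noise suffices for $\tau=2$, and what the exact threshold is under ordinary $\epsilon$-DP.
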